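# Smoothed k-Valued Non-Associative Lambek Grammars and their Undirected Dependency Trees are Learnable from Strings in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Béchet and Foret proved that k-valued non-associative Lambek grammars (NL without product) are learnable from functor-argument structures, but not from strings. We show that after a slight random perturbation of a grammar with a large vocabulary, the strings themselves reveal most of this structure.

We fix an arbitrary finite system of syntactic frames, possibly recursive and ambiguous. Each of m words receives at most k frames, and each frame is carried by a constant fraction of the words, evenly along a known numbering. Which word may be an argument of which is decided at random, under the sole condition that no decision is almost certain given the others. We call the resulting NL grammar *smoothed*.

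The following holds with probability tending to 1 as m grows. (i) For fixed k′ and n, every k′-valued NL grammar with the same sentences of length n gives almost all of them the same undirected dependency trees. (ii) One algorithm, which knows neither k nor the frames, identifies from positive strings the exact language and the undirected dependency trees of all its sentences. It uses time $m^{2+o(1)}$ and a characteristic set of size $m^{2+o(1)}$. (iii) The exponent 2 is optimal. (iv) A classical categorial grammar for the same language needs more than $m/(\log m)^2$ types for some word.

*Key words:* grammatical inference, categorial grammars, non-associative Lambek calculus, learning from strings, strong learning, smoothed analysis

## 1 Introduction

Learning algorithms for categorial grammars in Gold's model [1] usually expect analysed sentences. Buszkowski and Penn [2] infer classical categorial grammars (AB grammars) from functor-argument structures (FA structures). Kanazawa [3] learns k-valued AB grammars from strings by searching through their possible analyses. For non-associative Lambek grammars [4], no such search can succeed, since the k-valued classes are unlearnable from strings [5].

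Béchet and Foret [6] extended FA structures to NL and proved that they restore learnability. Their key observation is that the structures of a grammar depend on a finite *deduction table*, which says which word can be an argument of which. They deduce that k-valued NL grammars of bounded arity are learnable from strings, because over a given vocabulary these grammars have finitely many languages. That argument gives no bound on time or data, and it does not recover structures.

Two questions remain. Can a learner obtain the structures from the sentences? Can it do so in time polynomial in the size m of the vocabulary? In the worst case both answers are negative. We show that, for undirected dependency trees, both become positive when the deduction table is slightly random. The assumptions are that the syntactic frames and k stay fixed while m grows, and that every frame is carried by a constant fraction of the words (Definition 11).

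The reason is that a dependency constrains a *pair* of words. A grammar with few types per word can reproduce an irregular constraint on a pair only by putting a dependency in the same place. The Lambek calculus matters here: type raising lets NL express any such table with k types per word, which AB grammars cannot do.

The idea that word-to-word preferences betray dependencies goes back at least to Yuret [7]. Hsu, Kakade and Liang [8] test the identifiability of probabilistic dependency models numerically, and give estimators for restricted ones. Clark and Fijalkow [9] learn the trees of anchored probabilistic context-free grammars, under restrictions on ambiguity. Parley, Cagnetta and Wyart [10] study how random grammars of uniform depth are learned from local statistics. These works use the frequencies of sentences. Without frequencies, Clark [11] learns canonical trees for a subclass of the substitutable languages. We use only the set of sentences, and we put no condition on the ambiguity or recursion of the frames.

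Several tools are borrowed. Perturbing an arbitrary instance is the smoothed analysis of Spielman and Teng [12], and our randomness condition follows Santha and Vazirani [13]. Section 4 uses the counting argument for the cut norm [14]. Section 5 uses substitution tests, as in distributional learning [11], and words that single out one lexical entry, like the anchors of [9]. It also solves a very small subinstance exhaustively and extends the solution, as in [15].

Section 2 recalls the necessary notions. Section 3 relates NL grammars to link tables and defines smoothed grammars. Section 4 proves that their strings determine almost all their trees. Section 5 gives the exact learning algorithm and the lower bounds, and Section 6 sums up.

## 2 Background

### 2.1 Categorial grammars and NL

**Definition 1 (Types and grammars)** *Types* are built from atoms with $/$ and $\backslash$. A *grammar* G assigns a finite set of types to each word of a vocabulary Σ, and has a distinguished atom S. It is *k-valued* if no word has more than k types.

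A sequent $\Gamma\vdash A$ has a non-empty binary tree of types on its left. NL is generated by the axioms $A\vdash A$, the cut rule and the equivalences

$$\Gamma\vdash A/B \iff (\Gamma,B)\vdash A,\qquad \Gamma\vdash B\backslash A\iff (B,\Gamma)\vdash A .$$

A string is in $\mathcal L(G)$ if some bracketing of it, with some choice of types for its words, derives S. We write $main_i(A)$ for the type that remains when the i outermost arguments of A are removed.

### 2.2 FA structures and dependency trees

**Definition 2 (GAB deductions [6])** A *GAB deduction* is a tree built from types by the rules

$$\frac{A/B\quad C}{A}\,FApp\qquad\frac{C\quad B\backslash A}{A}\,BApp\qquad\text{provided that } C\vdash_{NL}B .$$

The premise C is the *argument* and the other premise is the *functor*. Take a deduction of S from types assigned by G, and keep only the words and the names of the rules. The result is an *FA structure* of G.

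**Theorem 3 ([6, Theorem 16])** *For an atom A, we have $\Gamma\vdash_{NL}A$ iff Γ is the tree of leaves of a GAB deduction of A.*

**Definition 4 (Dependency trees)** The *head* of an FA structure is the leaf reached by following functors. At each internal node, join the head of the functor to the head of the argument. This gives an undirected tree T on the positions of the sentence w, its *dependency tree*. We write $\mathcal D(G)$ for the set of pairs $(w,T)$ that come from FA structures of G.

The tree T forgets only two things: the position of the root, and the way each word interleaves its left and right arguments. Strings cannot reveal these in general. For the first, compare the typings $S/p,\ p$ and $p,\ p\backslash S$ of a two-word sentence. For the second, compare $(p\backslash S)/q$ and $p\backslash(S/q)$. For arbitrary grammars, strings do not reveal T either, as the language $\{abc\}$ shows.

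### 2.3 Learning

From now on $\Sigma=\{1,\dots,m\}$. A *learner* φ computes a grammar from m and a finite set of strings.

**Definition 5 (Characteristic set, after [16])** A finite set $K\subseteq\mathcal L(G)$ is *characteristic* for G if φ returns the same grammar on all finite $K'$ with $K\subseteq K'\subseteq\mathcal L(G)$, and this grammar generates $\mathcal L(G)$.

In that case φ converges in Gold's sense on every enumeration of $\mathcal L(G)$, as soon as K has appeared.

## 3 Link tables and smoothed grammars

### 3.1 Link tables

We need an undirected form of the deduction table. It is essentially a link grammar [17] restricted to trees.

**Definition 6 (Link table)** A *table* Θ consists of finitely many *entries* and *links*. An entry of *shape* $(l,r)$ has l left *ports* and r right ports, ordered on each side from the inside out. A link is a pair formed of a right port and a left port.

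A *parse* is a tree T on positions $1,\dots,n$, without crossing edges, with an entry at each position, such that:

- a position with l neighbours on its left and r on its right has an entry of shape $(l,r)$;
- when the neighbours on each side are matched with the ports by increasing distance, the two ports of every edge form a link.

In a table *over* Σ, each entry belongs to a word, so a parse spells a string w. We write $\mathcal D(\Theta)$ for the set of these pairs $(w,T)$, and $\mathcal L(\Theta)$ for the set of these strings.

**Example 1** Give *cats* an entry of shape $(0,1)$, give *drink* and *chase* entries of shape $(1,1)$, and give *milk* and *mice* entries of shape $(1,0)$. Link *cats* to both verbs, *drink* to *milk*, and *chase* to *mice*. Then *cats drink milk* has a parse and *cats drink mice* has none.

**Definition 7 (Headed table)** A table is *headed* if some of its ports are *marked*, in such a way that each entry has at most one marked port, a marked port is outermost on its side, and each link contains exactly one marked port.

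The marked end of an edge is the *dependent*, and the other end is its *governor*. Each node has at most one governor, so this makes the tree a rooted tree.

**Property 8** *In a headed table:*

*(a) the descendants of a position in a parse form an interval;*

*(b) take any finite tree labelled by entries, in which the edges at each node are in bijection with its ports and each edge carries a link. Its nodes can be ordered so as to form a parse.*

**Proof:** (a) Let $\{i,j\}$ be an edge and $i<h<j$. Edges do not cross, so the path from h to this edge reaches i or j from inside the interval. Its last edge is not outermost at that end, so it comes from a dependent. Hence h is a descendant of i or of j. Thus an edge covers only descendants of its governor, and (a) follows.

(b) Lay out each node recursively between the subtrees of its left and right dependents, in the order of its ports. No edges cross. The governor of a node falls outside the node's interval, on the side of its marked port, so it is the farthest neighbour on that side. ■

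### 3.2 NL grammars and headed tables

Part (a) of the next theorem restates the deduction table of [6]. Part (b) develops the use of type raising in [6, Example 2].

**Theorem 9**

*(a) Every k-valued NL grammar G has a headed table Θ with $\mathcal D(\Theta)=\mathcal D(G)$. For every n, each word has at most $3kn$ entries with fewer than n ports.*

*(b) Every headed table Θ over Σ with at most k entries per word has a k-valued NL grammar G with $\mathcal D(G)=\mathcal D(\Theta)$. It is computable in time quadratic in the number of entries and ports.*

**Proof of (a):** For each word a, each type A of a and each i such that $main_i(A)$ is defined, create the entries $(a,A,i,\mathit{left})$ and $(a,A,i,\mathit{right})$. If $main_i(A)=S$, also create $(a,A,i,\mathit{root})$. The i outermost arguments of A give unmarked ports, on the right for $/$ and on the left for $\backslash$, in the order in which they are consumed. The first two entries also have a marked outermost port on the indicated side.

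Link the port of an argument B to the marked port of $(b,C,j,s)$ when they are on opposite sides and $main_j(C)\vdash_{NL}B$.

In a GAB deduction, a leaf A that heads exactly i applications yields $main_i(A)$. The side conditions of the deduction are therefore exactly the links, and a deduction of S gives a parse with the same tree. Conversely, by Property 8(a), a parse gives a deduction of S: apply each word to the intervals of its dependents, in the order prescribed by its type.

**Proof of (b):** Number the entries that have a marked port from 1 to M. Take distinct atoms $p,p',q$ other than S, and let $\bar q=p'/(q\backslash p')$. Then $q\vdash\bar q$, and $\bar q\nvdash q$ by Theorem 3. For $Y\subseteq\{1,\dots,M\}$, let

$$P_Y=(\cdots(p/C^Y_M)/\cdots)/C^Y_1,\qquad C^Y_i=\begin{cases}q&\text{if } i\in Y,\\ \bar q&\text{otherwise.}\end{cases}$$

We have $A\vdash P_Y$ iff $(\cdots(A,C^Y_1),\dots,C^Y_M)\vdash p$. No $C^Y_i$ can be the functor of *BApp*. By Theorem 3,

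$$A\vdash P_Y\iff A=(\cdots(p/B_M)/\cdots)/B_1\text{ with }C^Y_i\vdash B_i\text{ for all }i. \tag{1}$$

In particular, $P_{\{e\}}\vdash P_Y$ iff $e\in Y$.

For an unmarked port π, let $Y(\pi)$ be the set of entries whose marked port is linked to π. Give each entry e the type that takes one argument $P_{Y(\pi)}$ for each unmarked port π, on the side of π. The right ports come first, and each side is taken from the inside out. The result is $P_{\{e\}}$ if e has a marked port, and S otherwise.

Call a type *regular* if it is one of these types with zero or more of the listed arguments removed. Its final atom is p or S. By Theorem 3, a regular type A satisfies neither $A\vdash q$ nor $(A,q\backslash p')\vdash p'$. So $P_{\{e\}}$ cannot be applied to a regular type. By induction, all types in a GAB deduction of G are regular.

By (1), the regular types that derive $P_Y$ are exactly the $P_{\{e\}}$ with $e\in Y$. Hence in a deduction of S every word consumes exactly its listed arguments, and the side conditions are the links. We conclude as in (a). ■

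### 3.3 Smoothed grammars

**Definition 10 (Skeleton)** A *skeleton* $\mathcal S$ is a headed table with at least one link, in which every entry and every link occurs in a parse. Its entries are called *frames*.

Let d be the largest number of ports of a frame. Choose a frame and one link at each of its ports. Each chosen link occurs in a parse, from which we can cut the branch beyond that link. By Property 8(b), these branches and the frame form a parse. We fix $\ell_0\ge d+1$ such that *every such choice occurs in a parse of length at most $\ell_0$*.

**Definition 11 (Smoothed grammar)** Fix a skeleton $\mathcal S$, an integer k and $0<\delta\le1/2$. A *smoothed table* with these parameters is a random headed table Θ over Σ of the following form.

- **(S1)** Each word has at most k entries, and each entry is a copy of a frame. This assignment is not random. For all $j\le m$, each frame has a copy at $\lfloor\delta j\rfloor$ or more of the words $1,\dots,j$.
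- **(S2)** A pair of ports is a *possible link* if the corresponding ports are linked in $\mathcal S$. The links of Θ form a random set of possible links. Given the presence or absence of all the others, each possible link is present with probability between δ and $1-\delta$.

The k-valued NL grammar that Theorem 9(b) associates with Θ is a *smoothed grammar*.

The parameters stay fixed as m grows, and constants may depend on them. A statement holds *with high probability* if its probability tends to 1, uniformly over all assignments and laws satisfying (S1) and (S2).

**Example 2** Take any NL grammar that has a sentence of length at least 2, and regard its c words as parts of speech. Its table, without the useless entries and links, is a skeleton. Give word a the frames of part of speech $a\bmod c$, and let $\delta\le\min(1/c,1/2)$. An adversary may now choose *any* set of possible links. If we then flip each choice independently with probability δ, the table is smoothed. The uniform law on all sets of possible links also gives a smoothed table.

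Two distinct words have at most $(kd)^2$ possible links between them. Put $\beta=\delta^{(kd)^2}$. By (S2) and the chain rule:

(∗) *Given any information on the links of other pairs, the links between two distinct words equal any prescribed set of possible links with probability at least β.*

### 3.4 Two properties of smoothed tables

**Definition 12 (Graph and uniform sets)** Two distinct words are *related* if Θ has a link between an entry of one and an entry of the other. This relation is the *graph* of Θ. Put $z(x,y)=1$ if x and y are distinct and unrelated, and $z(x,y)=0$ otherwise.

A set U of N words is *uniform* if there is a function $\bar z:U^2\to[\beta,1]$ such that

$$\Big|\sum_{x\in A,\,y\in B}\big(z(x,y)-\bar z(x,y)\big)\Big|\le5N^{3/2}\qquad\text{for all }A,B\subseteq U .$$

**Property 13** *A fixed set of N words is uniform with probability at least $1-2e^{-2N}$.*

**Proof:** Reveal the unordered pairs one at a time. Let $\bar z(x,y)$ be the conditional expectation of $z(x,y)$ just before its pair is revealed, and let $\bar z(x,x)=1$. Then $\bar z\ge\beta$ by (∗).

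For fixed A and B, the diagonal contributes at most N. The rest of the sum is a martingale with at most $N^2/2$ increments, each of absolute value at most 2. By Azuma's inequality, it exceeds $4N^{3/2}$ in absolute value with probability at most $2e^{-4N}$. There are $4^N$ choices of A and B. ■

The next notions depend on an integer ℓ, which will bound the length of the sentences examined. Put $\alpha=\delta\beta^\ell/4$.

**Definition 14 (Requests and rich sets)** A *request* over $X\subseteq\Sigma$ consists of:

- a frame τ;
- a set $A\subseteq X$ of at most ℓ words;
- a set Λ of links allowed by $\mathcal S$ between ports of τ and ports of entries of words of A.

A word $x\notin A$ *answers* the request if it has a copy e of τ such that the links between x and the words of A are exactly those of Λ, read on e. A set $V\subseteq X$ is *rich for* X if every request over X is answered by a word of V.

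**Property 15** *There is a constant C with the following property. Let $j\ge2(\ell+1)/\delta$, and fix $X\supseteq\{1,\dots,j\}$. With probability at least $1-(C|X|)^\ell e^{-\alpha j/4}$, every request over X is answered by at least $\alpha j$ of the words $1,\dots,j$.*

**Proof:** There are at most $(C|X|)^\ell$ requests. Fix one. By (S1), at least $\delta j/2$ of the first j words lie outside A and have a copy of τ. By (∗), each of them answers with probability at least $\beta^\ell$, whatever the others do. So the number of answers dominates a binomial variable of mean at least $2\alpha j$. Chernoff's bound gives the result. ■

**Property 16 (Filling)** *Let V be rich for X, and let $a\in X$. Take a non-crossing tree with at most ℓ positions, labelled by frames of the appropriate shapes. Suppose that some positions are occupied by copies of their frames, belonging to words of X. Suppose also that every edge with an unoccupied end carries a link of $\mathcal S$.*

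*Then the other positions can be occupied by entries of words of V in such a way that:*

- *the new words differ from each other, from the old words and from a;*
- *the links between a new word and the other words of the string, or a, are exactly those required by the edges of the tree.*

**Proof:** Fill the positions one at a time. Each step is a request in which A consists of a and the words already placed. ■

## 4 Structure Theorem

We now compare a smoothed table with an arbitrary table that has the same sentences. The second table need not be random or headed. A string is *exceptional* if the two tables give it different sets of trees.

**Property 17** *Let U be a uniform set of N words. Let Θ′ be a table over U with $\mathcal L(\Theta')\cap U^n=\mathcal L(\Theta)\cap U^n$. Suppose that both tables have at most h entries per word. Then the proportion of exceptional strings in $U^n$ is at most $2^{O(n^2+nh^2)}N^{-1/2}$.*

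**Proof:** We may assume $n\ge2$. Probabilities refer to a uniformly chosen $w\in U^n$. Put $\varepsilon=5N^{-1/2}$ and $Q=4^{nh^2}$.

Fix a non-crossing tree T. Let $Z_T$ be the set of strings w such that $z(w_i,w_j)=1$ for all distinct positions i, j that are not adjacent in T. For $w\in Z_T$, a Θ-parse can use only edges of T, so its tree is T.

*Cells.* Number the entries of each word in each table. For an edge $\{i,j\}$ of T, the *colour* of a pair of words records, for both tables, which pairs of entry numbers have the shapes of positions i and j and have the link required by this edge. There are at most $4^{h^2}$ colours.

A *cell* is a set of strings obtained by prescribing the colour on each edge of T. There are at most Q cells. Whether $(w,T)\in\mathcal D(\Theta)$, and whether $(w,T)\in\mathcal D(\Theta')$, depend only on the cell of w.

*Counting.* Let g be the indicator function of a cell. Consider the expectation of $g(w)\prod z(w_i,w_j)$, where the product is over the non-adjacent pairs. Replace z by $\bar z$, one factor at a time.

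When the factor $\{i,j\}$ is replaced, no other factor depends on both $w_i$ and $w_j$. Once the other coordinates are fixed, the product of the other factors therefore has the form $f_1(w_i)f_2(w_j)$, with $f_1$ and $f_2$ valued in $[0,1]$. A bilinear form on such functions takes its extreme values at indicator functions. By uniformity, the replacement changes the expectation by at most ε.

Since $\bar z\ge\beta$, summing over cells gives, for every union B of cells,

$$\Pr(B)\le\beta^{-n^2}\big(\Pr(B\cap Z_T)+Qn^2\varepsilon\big). \tag{2}$$

*Trees added by Θ′.* Let $B_T$ be the set of w with $(w,T)\in\mathcal D(\Theta')\setminus\mathcal D(\Theta)$. Such a string is in $\mathcal L(\Theta)$, so it has a Θ-parse with another tree. Hence $B_T\cap Z_T=\emptyset$. By (2), $\Pr(B_T)\le\eta$, where $\eta=\beta^{-n^2}Qn^2\varepsilon$.

*Trees missed by Θ′.* Let $B'_T$ be the set of w with $(w,T)\in\mathcal D(\Theta)\setminus\mathcal D(\Theta')$. A string $w\in B'_T\cap Z_T$ has a Θ′-parse with some tree $T'\ne T$. It has no Θ-parse with that tree, so $w\in B_{T'}$. There are at most $n^n$ trees, and (2) gives $\Pr(B'_T)\le\beta^{-n^2}n^n\eta+\eta$.

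Summing both bounds over T gives at most $3n^{2n+2}\beta^{-2n^2}Q\varepsilon$. ■

**Theorem 18 (Strings determine trees)** *Fix the parameters and two integers k′ and n. With high probability, a smoothed grammar G has the following property. Let G′ be any k′-valued NL grammar, of any arity, with the same sentences of length n. Then G′ gives the same set of dependency trees as G to all but a proportion $O(m^{-1/2})$ of these sentences.*

**Proof:** By Property 13, we may assume that Σ is uniform. Take the table of G′ from Theorem 9(a), and delete the entries with n or more ports. Property 17 applies with $h=\max(k,3k'n)$. It shows that $O(m^{n-1/2})$ strings are exceptional.

If G has a sentence of length n, then $\mathcal S$ has a parse of length n. Apply Property 15 with $\ell=n$ and $j=m$. With high probability, each step in filling this parse can be done with at least $\alpha m$ words. So G has at least $(\alpha m)^n$ sentences of length n. ■

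## 5 Learnability Theorems

Theorem 18 is approximate, and it does not say how to find a grammar. We shall apply Property 17 to a vocabulary small enough for exhaustive search. Most very small parts of that vocabulary contain no exceptional string at all. We first show that exact knowledge of such a part can be extended.

### 5.1 A rich set of words determines the whole table

Write $L=\mathcal L(\Theta)$.

**Definition 19 (Tests, bare pairs, reduced table)**

- $Test(V,X)$ is the set of strings over X of length at most ℓ in which at most two positions carry words outside V.
- A pair $(w,T)$ is *bare* if the words of w are distinct, and words at positions that are not adjacent in T are unrelated.
- The *reduced table* $\Theta^\circ$ is obtained as follows. For each word and each shape with at most one port, merge the entries of that word and shape, and take the union of their links. Then forget the marks.

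A merged entry uses at most one link at each position, so $\mathcal D(\Theta^\circ)=\mathcal D(\Theta)$. If $(w,T)$ is bare, then *every parse of w has tree T*.

**Theorem 20 (Extension)** *Let $\ell\ge\ell_0$, and let V be rich for X. From ℓ, V, X, the graph of Θ on V and the set $L\cap Test(V,X)$, one can compute the restriction of $\Theta^\circ$ to X, up to the names of its entries. This takes $|X|^2(\ell|V|)^{O(\ell)}$ steps.*

**Proof:** We determine in turn the graph between X and V, the entries, the links between distinct words, and the links from a word to itself.

**Step 1: the graph between X and V.** A *pattern* consists of a non-crossing tree T with at most ℓ positions, a position i, and words of V at i and at its neighbours in T. Its *instances* are the strings $w\in L$ over V that carry these words at these positions and make $(w,T)$ bare. The instances can be listed from the data.

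Let $a\in X\setminus V$ and $x\in V$. We claim that a and x are related iff some pattern satisfies three conditions:

- it has x at a neighbour of i;
- it has at least one instance;
- all its instances remain in L when the word at i is replaced by a.

Suppose that an entry e of a is linked to an entry of x. Take a parse of $\mathcal S$ of length at most $\ell_0$ that contains the corresponding link, with the frame of e at position i. Put the entry of x at the other end of this edge.

Fill the remaining positions as in Property 16, beginning with i, which receives a word $a_0$. Make one change: each further neighbour of i is also asked to have with e the same link that it has with the entry at i. The resulting string is an instance of the pattern that it defines.

The word $a_0$ has exactly one link with each neighbour. So every parse of every instance uses these links at i. The entry e has all the corresponding links, and it can replace the entry of $a_0$.

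Conversely, take a pattern with the three properties, and a parse of one of its instances. Keep the entries at i and at its neighbours. Refill the other positions by Property 16, with words unrelated to a. The result is again an instance. Replacing its word at i by a gives a string of L that forms a bare pair with T. This string has a parse with tree T, so a and x are related.

We can now recognize a bare pair whenever its string has at most one word outside V, or has two such words at positions adjacent in T.

**Step 2: the entries.** Fix $a\in X$ and a shape, and number the ports of the shape $1,\dots,c$. Let E be the set of entries of a of this shape in $\Theta^\circ$. If $c=0$, then E is non-empty iff $a\in L$. Assume now $c\ge1$.

The *trace* of a port consists of its word, the shape of its entry and its place in that shape. The traces at the two ends of an edge can be read from $(w,T)$. For a trace y whose word is in $V\setminus\{a\}$, put

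$$E_j(y)=\{e\in E:\text{port } j\text{ of }e\text{ is linked to a port with trace }y\}.$$

A tuple $(y_1,\dots,y_c)$ of such traces is *free* if their words are distinct and pairwise unrelated. It is *attested* if there is a bare pair $(w,T)$, with $w\in L$ and $|w|\le\ell$, such that:

- a occurs in w with the given shape, and all other words of w are in V;
- for each j, the j-th edge at a has trace $y_j$ at its other end.

Both notions can be decided from the data. Attested tuples are free. For a free tuple,

$$(y_1,\dots,y_c)\text{ is attested}\iff E_1(y_1)\cap\dots\cap E_c(y_c)\ne\emptyset. \tag{3}$$

From left to right, take a parse of w. From right to left, take an entry in the intersection and the c links that witness this. By the choice of $\ell_0$, they extend to a parse of $\mathcal S$ of length at most ℓ, which we fill by Property 16.

This settles the case $c=1$, where $|E|\le1$. Let $c\ge2$. A request with a single link gives the following fact.

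(†) *Let $e\in E$ and $j\le c$, and take at most d words of $V\setminus\{a\}$. There is a trace y with $E_j(y)=\{e\}$ whose word is distinct from these words and unrelated to them.*

If $e\in E_1(y)$, we can use (†) repeatedly to complete y to a free tuple $(y,y_2,\dots,y_c)$ with $E_j(y_j)=\{e\}$ for all $j\ge2$. For any given trace $y'$, we can also ensure that $(y',y_2,\dots,y_c)$ is free. Together with (3), this proves two criteria:

- $E_1(y)\ne\emptyset$ iff y begins an attested tuple;
- $E_1(y)\subseteq E_1(y')$ iff, whenever $(y,y_2,\dots,y_c)$ is attested and $(y',y_2,\dots,y_c)$ is free, the latter is attested.

By (†), every singleton is a value of $E_1$. So the minimal non-empty values of $E_1$ are exactly the singletons. We can therefore compute one class of traces for each $e\in E$, and use this class as the name of e.

The second criterion then gives every set $E_1(y)$. For $j\ge2$, (3) and (†) show that $e\in E_j(y)$ iff some attested tuple has y in place j and begins with a trace in the class of e. All sets $E_j(y)$ are now known.

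**Step 3: links between distinct words.** Let e and f be entries of distinct words a and b. Let π be a right port of e and π′ a left port of f. We claim that $(\pi,\pi')$ is a link iff there is a bare pair $(w,T)$, with $w\in L$ and $|w|\le\ell$, such that:

- one edge joins a and b with the traces of π and π′, and all other words are in V;
- if e has several ports, then another edge at a, say the j-th, leads to a trace y with $E_j(y)=\{e\}$;
- the same holds for f at b.

If such a pair exists, a parse of w has tree T. It must use e and f, so it uses the link $(\pi,\pi')$.

Conversely, given the link, extend it to a parse of $\mathcal S$ of length at most ℓ and apply Property 16. Each new neighbour of a has exactly one link with a, and likewise for b. So all the conditions hold.

**Step 4: links from a word to itself.** Now let e and f belong to the same word a. Consider the table formed by the links found in Step 3 together with $(\pi,\pi')$. A *trial* is a parse in this table, of length at most ℓ, that uses $(\pi,\pi')$ on one edge and has words of $V\setminus\{a\}$ at all other positions.

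We claim that $(\pi,\pi')$ is a link of $\Theta^\circ$ iff a trial exists and the string of every trial is in L. If it is a link, then Property 16 gives a trial, and every trial is a parse of $\Theta^\circ$.

Conversely, take a trial. Refill all positions other than the two occurrences of a by Property 16. The result is a trial, so its string has a true parse in $\Theta^\circ$.

Deleting the two occurrences of a from the trial leaves some branches. Words in different branches are unrelated. Each branch has only one link with a, and a port serves only one edge. In the true parse, each branch is therefore attached to the two occurrences by exactly one edge, which carries this link. By connectivity, the two occurrences are adjacent. Let them carry entries $e',f'$, joined by a link $(\sigma,\sigma')$.

The remaining ports of $e',f'$ form the same multiset as the remaining ports of $e,f$. An entry with $c\ge2$ ports contributes $c-1$ remaining ports each time it occurs. So the entries with several ports are the same in both pairs, with the same multiplicities. It follows that the ports they use on the middle edge are also the same.

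Finally, the middle edge uses one right port and one left port, and a one-port entry of $\Theta^\circ$ is determined by its word and its side. Hence $(\sigma,\sigma')=(\pi,\pi')$.

**Cost.** Each step enumerates strings of $Test(V,X)$, trees on at most ℓ positions, and tuples of at most ℓ traces or entries. Entries are named by classes of traces, so there are $(\ell|V|)^{O(1)}$ of them per word. The stated bound follows. It also holds when the procedure is run on incorrect data. ■

To obtain an NL grammar, we still need marks.

**Property 21** *From $\Theta^\circ$ one can compute, in time linear in its size, a headed table with the same set $\mathcal D$ and at most $k+2$ entries per word.*

**Proof:** Consider first the entries with at least two ports and the links between them. Take one Boolean variable per port. The conditions of Definition 7 are clauses with at most two literals, and the marks of Θ satisfy them. So a solution can be found in linear time [18].

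Next, replace each one-port entry by a marked copy and an unmarked copy. Attach each link to copies chosen so that it has exactly one marked end. This does not change $\mathcal D$, and it adds at most two entries per word. ■

### 5.2 Smoothed grammars are learnable from strings

With natural logarithms, put

$$v=\lceil(\log m)^2\rceil,\qquad N=\lceil(\log m)^{1/3}\rceil,\qquad t=\lceil e^{\sqrt{\log N}}\rceil,\qquad\ell=\lceil(\log N)^{1/4}\rceil .$$

Let $U=\{1,\dots,N\}$ and $V=\{1,\dots,v\}$. The learner φ keeps only the input strings that belong to $Test(V,\Sigma)$, and treats the other test strings as ungrammatical. It then proceeds as follows.

1. Search exhaustively for a table Θ′ over U that has the observed sentences of length at most ℓ over U. Allow at most ℓ entries per word, each with fewer than ℓ ports.
2. For every tuple in $U^t$, let W be the set of its words. Declare two words of W related if they are adjacent in some $(w,T)\in\mathcal D(\Theta')$ where w consists of at most ℓ distinct words of W. Run the procedure of Theorem 20 from W to U, and record the resulting graph on U.
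3. Take the graph recorded most often. Run the procedure from U to V, and then from V to Σ.
4. Apply Property 21 and Theorem 9(b), and return the grammar.

Ties are broken in a fixed way. If a step cannot be carried out, φ returns the empty grammar.

**Theorem 22 (Learning strings and trees)** *After reading its input, φ runs in time $m^{2+o(1)}$. For all fixed parameters $(\mathcal S,k,\delta)$, a smoothed grammar G satisfies the following with high probability:*

- *the set $K=\mathcal L(G)\cap Test(V,\Sigma)$ is characteristic for G, and has total length at most $m^{2+o(1)}$;*
- *$\varphi(K)$ is a $(k+2)$-valued NL grammar, and $\mathcal D(\varphi(K))=\mathcal D(G)$.*

**Proof of the bounds:** We have $(\ell v)^{O(\ell)}=m^{o(1)}$. Hence the number of test strings and the cost of the last extension are at most $m^{2+o(1)}$. The other extensions cost $m^{o(1)}$ each. Step 1 examines $2^{O(N^2\ell^4)}=m^{o(1)}$ tables, and step 2 examines $N^t=m^{o(1)}$ tuples. Step 4 handles at most $m^{1+o(1)}$ entries and ports.

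**Proof of correctness:** The output is the same for all samples between K and $\mathcal L(G)$, so we consider the input K. For large m we have $\ell\ge\max(\ell_0,k)$. Moreover $\alpha=e^{-O(\ell)}=N^{-o(1)}$ and $v\le N^6$. By Properties 13 and 15, with high probability:

- U is uniform;
- every request over V is answered by at least $\alpha N$ words of U;
- V is rich for Σ.

Fix a table Θ with these three properties. Step 1 succeeds, because the restriction of Θ to U is a candidate. Whichever Θ′ is found, Property 17 applies with $h=\ell$. For each $n\le\ell$, the proportion of exceptional strings in $U^n$ is at most

$$2^{O(\ell^3)}N^{-1/2}=N^{-1/2+o(1)} .$$

Choose the tuple of step 2 uniformly at random. A string of n distinct words of W comes from n distinct coordinates of the tuple, and these coordinates are independent and uniform. So the probability that some such string of length at most ℓ is exceptional is at most

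$$\ell\,t^\ell N^{-1/2+o(1)}=N^{-1/2+o(1)} .$$

The probability that W is not rich for U is at most $(CN)^\ell e^{-\alpha t}$. This also tends to 0, because $\alpha t=e^{(1-o(1))\sqrt{\log N}}$. For large m, more than half of the tuples avoid both events.

Take such a tuple. Two words declared related are adjacent in a parse of Θ, so they are related. Conversely, if two words of W are related, Property 16 makes them adjacent in a parse made of at most ℓ distinct words of W. Its string is not exceptional, so the two words are declared related.

Thus the graph on W is correct. By Theorem 20, so is the recorded graph on U. The correct graph is therefore selected in step 3. Two more applications of Theorem 20 give $\Theta^\circ$. Step 4 returns a $(k+2)$-valued grammar whose set $\mathcal D$ is $\mathcal D(\Theta^\circ)=\mathcal D(G)$. ■

The conclusion covers sentences of every length, and all the trees of each ambiguous sentence.

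The set K consists of short sentences in which all words but two come from the beginning of the vocabulary. If the numbering is a frequency ranking that follows Zipf's law, these sentences are observed early.

**Corollary 23** *Fix a constant c. Suppose that sentences are drawn independently from a distribution on $\mathcal L(G)$ that gives each sentence $a_1\cdots a_n$ probability at least $\prod_i\big(a_i(\log m)^c\big)^{-1}$. Then, with high probability, $m^{2+o(1)}$ draws suffice for φ to return the grammar of Theorem 22.*

**Proof:** Each sentence of K has probability at least $\rho=m^{-2}\big(v(\log m)^c\big)^{-\ell}=m^{-2-o(1)}$. After $\lceil4\rho^{-1}\log m\rceil$ draws, the probability that one of them is missing is at most $|K|m^{-4}$. ■

For instance, choose the length n with probability $2^{-n}$, choose each word a with probability proportional to $1/a$, and condition on grammaticality. For large m, the hypothesis holds with $c=2$.

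### 5.3 Lower bounds

AB grammars use the rules of Definition 2 with the condition $C=B$.

**Property 24** *For all fixed parameters there is $c>0$ such that a smoothed grammar G satisfies each of the following with high probability.*

*(a) For a given learner, no sample of total length at most $cm^2/\log m$ makes it return a grammar for $\mathcal L(G)$.*

*(b) No AB grammar with at most $m/(\log m)^2$ types per word generates $\mathcal L(G)$.*

**Proof:** The skeleton has a link. By (S1), $\Omega(m^2)$ pairs of words therefore have a possible link. By (∗), any fixed graph has probability at most $e^{-\gamma m^2}$, for some constant $\gamma>0$.

The proof of Theorem 22 shows that, with high probability, the graph is a fixed function of $K=\mathcal L(G)\cap Test(V,\Sigma)$. Hence K avoids, with high probability, any fixed family of at most $e^{\gamma m^2/2}$ sets.

For (a), there are at most $(2m)^{s+1}$ samples of total length at most s, and each leads to one language.

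For (b), consider a k′-valued AB grammar. A deduction with at most ℓ leaves involves only S, the types $main_i(A)$ with $i<\ell$ and A in the lexicon, and the outermost arguments of these types. They form a list of at most $M=2k'm\ell+1$ types. The sentences of length at most ℓ depend only on the main connectives in this list and on the equalities between its members. This leaves $M^{O(M)}$ possibilities, which is $e^{o(m^2)}$ when $k'\le m/(\log m)^2$. ■

**Remark.** A standard argument shows that the perturbation cannot be dropped. Let $m\ge6$ be even, and let

$$L=\{1,2\}\{3,4\}\cdots\{m-1,m\}.$$

Give every word one entry of shape $(0,1)$, one of shape $(1,0)$ and two of shape $(1,1)$, and mark the left ports. Suitable links generate L. For each $w\in L$, other links generate $L\setminus\{w\}$: the two middle entries record whether the prefix has departed from w.

If a characteristic set for L omits w, the learner answers L when given all of $L\setminus\{w\}$. So a learner that identifies all these languages needs $2^{m/2}$ sentences for L.

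## 6 Conclusion

**Structures from strings.** In [6], FA structures are information supplied from outside the language. For smoothed grammars, with high probability, the language contains this information, apart from the root and the interleaving of left and right arguments. It can be extracted from positive examples in almost quadratic time. The proofs concern headed tables, so they apply equally to projective dependency grammars with word-to-word selection, under the assumptions of Definition 11.

**Scope.** The results are asymptotic. The vocabulary size at which our estimates take effect is far beyond that of natural languages, and the algorithm is not meant for practical use. Condition (S1) excludes frames carried by only a few words, such as those of function words. Condition (S2) excludes very sparse tables. We do not know how far these two conditions can be relaxed.

The following table compares the results on learning NL grammars from strings. An asterisk marks a result proved here, with high probability for fixed parameters.

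| Grammars | Identification in the limit | Characteristic sets | Undirected trees recovered |
|---|---|---|---|
| k-valued | no [5] | – | no |
| k-valued, bounded FA-arity | yes [6] | exponential in m for some grammars, if $k\ge4$ | no |
| k-valued, smoothed | yes*, in time $m^{2+o(1)}$ | $m^{2+o(1)}$, optimal exponent* | yes* |
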